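# THE SHARP CAPACITY OF HEBBIAN COUPLINGS OF EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ independent uniform patterns of $N$ signs be stored by Hebb's rule in exact $p$-spin couplings, with $p\ge2$ fixed. We prove that the capacity for perfect retrieval by an arbitrary procedure, with no limit on its running time, is asymptotic to $\frac{p-1}{2\,p!}N^{p-1}\log_2N$. Below this value the couplings determine all patterns, up to the trivial symmetries, with probability tending to one. Above it they carry only $o(N)$ bits about a given pattern, and no dynamic can raise the overlap of a random cue by a fixed positive amount.

**Keywords:** Hopfield model, dense associative memory, storage capacity, tensor decomposition, entropy of sums

## 1. Introduction

If a pattern counts as stored when it is a fixed point of the gradient dynamic, the Hopfield model [Ho] with $N$ neurons holds $N/(2\ln N)$ random patterns. The lower bound goes back to [MPRV]. The matching upper bound is due to Bovier [B], who built on an idea of Loukianova [Lou]. Models with $p$-spin interactions, now called dense associative memories [KH], retrieve of order $N^{p-1}/\ln N$ patterns without error [DHLUV], and store of order $N^{p-1}$ if a small fraction of errors is allowed [N].

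Bovier stresses that upper bounds are the difficult side of the subject for other notions of capacity as well. A bound of his kind concerns one dynamic. It leaves open whether the patterns have been erased or are only out of that dynamic's reach. Here we find the load at which they are erased, for every order $p$.

Let $\xi^1,\dots,\xi^M$ be independent and uniform on $\{\pm1\}^N$. The Hebbian couplings are

$$J_I=\sum_{\mu=1}^M\prod_{i\in I}\xi_i^\mu,\qquad I\subset\{1,\dots,N\},\quad |I|=p. \tag{1.1}$$

Two families of $M$ patterns are *equivalent* if they differ by a permutation of the patterns and, when $p$ is even, by changes $\xi^\mu\to-\xi^\mu$. We say that $J$ *determines the patterns* if every family of $M$ patterns with the same couplings is equivalent to $\xi$. Put

$$M_p(N)=\frac{p-1}{2\,p!}\,N^{p-1}\log_2N. \tag{1.2}$$

**Theorem 1:** *Fix $p\ge2$ and $\gamma>0$.*

*(i) If $M(N)\le(1-\gamma)M_p(N)$, then*

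$$\lim_{N\uparrow\infty}\mathbb P[J\text{ determines the patterns}]=1. \tag{1.3}$$

*(ii) If $M(N)\ge(1+\gamma)M_p(N)$, then this probability tends to zero, and the mutual information satisfies*

$$\lim_{N\uparrow\infty}N^{-1}I(\xi^1;J)=0. \tag{1.4}$$

**Remark:** A coupling holds about $\frac12\log_2M$ bits and a pattern needs $N$, which explains (1.2). The point of the theorem is that Hebb's rule attains this counting bound. The same logarithm appears in the coin weighing problem [ER], where the equations are linear.

For $p=2$, a theorem of Odlyzko [O] identifies the patterns through their linear span when $M\le N-10N/\ln N$, and Kueng and Tropp [KT] recover them efficiently for $M$ up to about $\sqrt N$. Noisy couplings with $M$ of order $N$ are studied in [CM, BCKO], largely by methods of physics. For $p=3$, random components can be found approximately up to $M=N^{3/2}/(\ln N)^C$ [GM]. Generic complex components are identifiable up to the generic rank, about $N^{p-1}/p!$, and no further [COV]. The threshold (1.2) exceeds that rank by a factor of order $\ln N$, so the discreteness of the patterns is essential.

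Now let the cue $\sigma$ be obtained from $\xi^1$ by flipping $\lfloor(1-\rho)N/2\rfloor$ uniformly chosen spins. A *retrieval map* is any function $F(J,\sigma)\in\{\pm1\}^N$, possibly randomized. This includes the state, at any time, of any dynamic that starts at $\sigma$ and is driven by the couplings.

**Theorem 2:** *Fix $p\ge2$, $\gamma>0$ and $0<\rho<1$.*

*(i) If $M(N)\le(1-\gamma)M_p(N)$, there are retrieval maps with*

$$\lim_{N\uparrow\infty}\mathbb P[F(J,\sigma)=\xi^1]=1. \tag{1.5}$$

*(ii) If $M(N)\ge(1+\gamma)M_p(N)$, then for all retrieval maps and all $\epsilon>0$,*

$$\lim_{N\uparrow\infty}\mathbb P[F(J,\sigma)\cdot\xi^1\ge(\rho+\epsilon)N]=0. \tag{1.6}$$

The map in (i) is an exhaustive search. We make no claim about efficient retrieval or about rounded couplings.

The proof adds one neuron at a time. We show that either its new couplings have almost maximal entropy, or they almost determine its $M$ pattern bits. Below (1.2) the first case cannot always occur. The obstacle is that uncertainty about the earlier neurons acts as a noise whose law depends on the patterns. Lemma 2.6 shows that this noise is absorbed by a lattice Gaussian of essentially no greater entropy, chosen from a family small enough for a union bound. This leaves $e^{o(MN)}$ candidates for the patterns. A stability argument then removes all but one equivalence class.

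## 2. Proofs of the theorems

Write $L=\ln N$ and $d=p-1$. For $a\in\{\pm1\}^k$ let $\phi_d(a)=(\prod_{i\in I}a_i)_{|I|=d}$. We view $\xi$ as an $N\times M$ matrix with rows $\xi_i$. Let $B$ consist of its first $k$ rows, and let $J^{(k)}$ be the couplings among these. Let $\Phi$ be the matrix with columns $\phi_d(B^\mu)$, and put

$$n=\binom kd,\qquad f=\frac n2\ln M .$$

With $x=\xi_{k+1}$, which is uniform and independent of $B$,

$$J^{(k+1)}=(J^{(k)},\Phi x). \tag{2.1}$$

Entropies use natural logarithms, $KL$ is relative entropy and $TV$ is total variation distance. We use two standard facts. For independent random vectors (see [KV]),

$$H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y)=I(X;X+Y). \tag{2.2}$$

For probability measures $P,P'$ and an event $E$,

$$P'[E]\le e^{-s}\quad\Longrightarrow\quad P[E]\le\big(KL(P\|P')+1\big)/s. \tag{2.3}$$

We begin with an anticoncentration bound. For $d=1$ it is close to results of Rao and Yehudayoff [RY].

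**Lemma 2.1:** *Given $d\ge1$, $\delta>0$ and $A<\infty$, there is $c>0$ such that the following holds for large $k$ and $k^{d-1/2}\le m\le k^A$.*

*(a) Let $a^1,\dots,a^m$ be independent and uniform on a set $P\subset\{\pm1\}^k$ with $|P|\ge e^{-ck}2^k$. For any nonzero integers $z_j$ and any $v$,*

$$\mathbb P\Big[\sum_jz_j\phi_d(a^j)=v\Big]\le m^{-(1-\delta)n/2}.$$

*(b) Let $m$ be even, $0<u<1$, and $z$ a nonzero integer. Let $\nu$ be a probability density on $(\mathbb R/\mathbb Z)^n$ with $\sup\nu<u^mm^{(1-\delta)n/2}$. Then $\int\cos(2\pi z\,t\cdot\phi_d(a))\,\nu(t)dt\ge u$ for at most a fraction $e^{-ck}$ of all $a$.*

**Proof:** First, (a) implies (b). Let $P$ be the set in (b), and let $\chi(t)$ be the average of $e^{2\pi iz\,t\cdot\phi_d(a)}$ over $P$. By Jensen's inequality $u^m\le\sup\nu\int|\chi|^m$. This integral is a probability of the form (a), with $z_j=\pm z$.

We prove (a) by induction on $d$. For $\delta k\le i\le k$ put $n_i=\binom{i-1}{d-1}$ and $\psi(a)=\phi_{d-1}(a_1,\dots,a_{i-1})$, where $\phi_0=1$. We claim that, if the $a^j$ are uniform on the whole cube, then with probability at least $1-e^{-c_1km}$,

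$$\int\prod_{j\in F}\exp\Big(-\tfrac38\sin^2\big(2\pi z_j\,t\cdot\psi(a^j)\big)\Big)dt\le m^{-(1-\delta)n_i/2} \tag{2.4}$$

for all such $i$ and all sets $F$ of at least $m/2$ indices.

For $d=1$ this is Hölder's inequality. For $d\ge2$ insert the factors one at a time. While the integral exceeds the bound, the normalized integrand $\nu$ is at most $m^{(1-\delta)n_i/2}$. Apply (b) at order $d-1$, with $\delta/2$, an even $m'\sim m/\ln^3k$, and $u=e^{-n_i/m'}$. Except with conditional probability $e^{-c'k}$, the next $\sin^2$ has $\nu$-mean at least $n_i/(4m')$. The integral is then multiplied by at most $e^{-n_i/(16m')}$, and $m/4$ such steps bring it below the bound. Failure therefore requires $m/4$ exceptional steps, which has probability at most $2^me^{-c'km/4}$. A union bound over $F$ and $i$ proves the claim. If $c\le c_1/2$, it also holds for samples from $P$, with $c_1/2$ in place of $c_1$.

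Now reveal the samples from $P$ coordinate by coordinate. Call $a^j_i$ *free* if its conditional probability of being $+1$ lies in $[1/4,3/4]$. Let $\pi_i$ be the conditional probability of the value that it takes. Then $\prod_i2\pi_i=2^k/|P|\le e^{ck}$. The conditional mean of $(2\pi_i)^{-1/2}$ is at most $1$, and at most $0.97$ if the entry is not free. So the total number $U$ of entries that are not free satisfies $\mathbb E\,0.97^{-U}\le e^{ckm/2}$. For small $c$, except with probability $e^{-c_2km}$, all but $\delta k$ coordinates have at least $m/2$ free entries.

The components $I$ with $\max I=i$ prescribe the value of $\sum_jz_ja^j_i\psi(a^j)$. By Fourier inversion, the conditional probability of this is at most the integral in (2.4), with $F$ the set of free entries. Omitting $2\delta k$ coordinates reduces $\sum_in_i=n$ by at most $2d\delta n$. Multiplying the conditional bounds gives

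$$m^{-(1-\delta)(1-2d\delta)n/2}+2e^{-c_3km}.$$

Since $km\ge k^{d+1/2}$, this is (a) after renaming $\delta$. $\diamondsuit$

In Lemmas 2.2 to 2.6, $N$ is large, $k$ is of order $N$, and $M$ is of order $nL$. Fix $C_0\ge1$ with $n\ln(6M+1)\le C_0M$. Any signed sum of at most $3M$ vectors from $\{\pm1\}^n$ then has entropy at most $C_0M$.

The next lemma treats a noise that does not depend on $B$.

**Lemma 2.2:** *For each small $\alpha>0$ there is $c(\alpha)>0$ with the following property. Let $Q\ge1$ be an integer, and let $\Gamma$ be uniform on a finite set $G\subset\mathbb Z^n$ and independent of $x$. For all but a fraction $e^{-c(\alpha)kM}$ of the matrices $B$,*

$$H(Q\Phi x+\Gamma)\ge\min(\ln|G|+M\ln2,\ f)-\alpha M. \tag{2.5}$$

**Proof:** Add the terms $Qx_\mu\phi_d(B^\mu)$ to $\Gamma$ one at a time, as long as $\ln|G|+\mu\ln2\le f-\alpha M/4$. The later terms cannot decrease the entropy. Let $\pi$ be the law before step $\mu$, and set

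$$O_\mu=\sum_y\sqrt{\pi(y)\,\pi(y+2Q\phi_d(B^\mu))}=\int\cos\big(4\pi Q\,t\cdot\phi_d(B^\mu)\big)\nu(t)dt,$$

where $\nu=|\widehat{\sqrt\pi}|^2\le|\mathrm{supp}\,\pi|\le e^{f-\alpha M/4}$. The binary entropy of $t$ is at most $2\sqrt{t(1-t)}\ln2$, so the step adds at least $(1-O_\mu)\ln2$.

By Lemma 2.1(b) with $m=2k^d$, the event $O_\mu\ge\alpha/4$ has probability at most $e^{-ck}$ given the earlier columns. It occurs more than $\alpha M/4$ times with probability at most $2^Me^{-c\alpha kM/4}$. Otherwise (2.5) holds. $\diamondsuit$

We next pass from dependent to independent summands. The argument combines the entropic Balog–Szemerédi–Gowers construction [T] with the device of revealing a few variables to weaken correlations [Mo].

**Lemma 2.3:** *Let $\zeta_1,\dots,\zeta_M\in\{\pm1\}^n$ be exchangeable given a discrete variable $V$, and put $\mathcal F_u=(V,\zeta_1,\dots,\zeta_u)$. For each small $\epsilon>0$ there are integers $m,u\le\epsilon M$ and an $\mathcal F_u$-measurable set $K$ with $\mathbb P[\zeta_{u+1}\notin K]\le\epsilon$ such that the following holds. Let $\mathcal A$ be the law of $\zeta_{u+1}$ given $\mathcal F_u$ and $\zeta_{u+1}\in K$, and let $S_j$ be a sum of $j$ independent samples from $\mathcal A$. For $j=2\lceil n\sqrt L\rceil$,*

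$$\mathbb E\,H(S_j)\le H(\zeta_1+\dots+\zeta_m|V)+(C_0+1)\epsilon M. \tag{2.6}$$

If $K$ has conditional probability zero, we take for $\mathcal A$ a point mass at a possible value.

**Proof:** Put $h(t,m)=H(\zeta_{t+1}+\dots+\zeta_{t+m}|\mathcal F_t)$. Conditioning and exchangeability give $h(t',m')\le h(t,m)$ whenever $m'\le m$ and $t'+m'\ge t+m$.

For a large integer $R$ and $0\le l\le R$, let $m_l=4^{R-l}\lfloor4^{-R}\epsilon M/10\rfloor$, $u_0=m_0$ and $u_{l+1}=u_l+m_l$. The numbers $h(u_l-m_l,m_l)$ decrease, so for some $l$ the next one, $h_*$, is smaller by at most $\kappa=C_0M/R$. With $t=u_l$ and $m=m_{l+1}$,

$$h_*\le h(t',m')\le h_*+\kappa\qquad\text{if } t'\ge t,\ \ m'\ge m,\ \ t'+m'\le t+4m. \tag{2.7}$$

Let $Y=\zeta_{t+1}+\dots+\zeta_{t+m}$. For $m\le i\le2m$ let $X_i$ be the sum of the last $i$ vectors. Given $(\mathcal F_t,Y)$, let $\tilde X$ be a copy of $X_m$ independent of everything else, and put $Z_i=X_i-\tilde X$. Conditionally on $\mathcal F_t$,

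$$H(Z_i)+H(Y|X_i,\tilde X)\le H(X_i+Y,\tilde X+Y)\le2h_*+2\kappa,$$

$$H(Y|X_i,\tilde X)\ge H(Y)-I(Y;X_i)-I(Y;\tilde X)\ge h_*-2\kappa .$$

Also $H(\tilde X|\mathcal F_t,Y)\ge h_*$. Hence $g(u,i)=H(Z_i|\mathcal F_u)$ lies in $[h_*,h_*+4\kappa]$ for $t+m\le u\le\epsilon M+1$.

With $\zeta=\zeta_{u+1}$, exchangeability gives

$$I_1:=I(\zeta;Z_i|\mathcal F_u)=g(u,i)-g(u+1,i),$$

$$I_2:=I(\zeta;\zeta+Z_i|\mathcal F_u)=g(u,i+1)-g(u+1,i).$$

These differences telescope. Averaging over $u\le\epsilon M$ and $i<2m$, we find $u,i$ with $I_1\le24C_0/(\epsilon R)$ and with $I_2$ bounded in terms of $\epsilon$, $R$ and $C_0$.

Given $\mathcal F_u$, let $\pi$ and $\pi'$ be the laws of $Z_i$ and $\zeta+Z_i$. For a possible value $a$ of $\zeta$, put $F_a=\{z:\pi(z)>e^s\pi'(z+a)\}$. Then $\pi'(F_a+a)\le e^{-s}$. By (2.3) and Pinsker's inequality,

$$\mathbb E\,\pi(F_\zeta)\le(I_2+1)/s+\sqrt{I_1}\le\epsilon^2,$$

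if we choose first $R$ and then $s$ large. Take $K=\{a:\pi(F_a)\le\epsilon\}$.

Now let $a\sim\mathcal A$, $Z\sim\pi$ and $S_l$ be independent. Consider the observation that reports whether $Z\in F_a$, and then reports $a+Z$ if it is not, and $(Z,a+S_l)$ if it is. From it one can simulate $a+Z+S_l$. Compare its law given $a$ with the measure that gives weight $1/2$ to each case and uses $\pi'$ and $\pi\otimes\mathrm{law}(S_{l+1})$ respectively. This gives

$$H(Z+S_{l+1})-H(Z+S_l)\le s+\ln2+\epsilon\big(H(S_{l+1})-H(S_l)\big).$$

Summing, $H(S_j)\le H(Z+S_j)\le H(\pi)+j(s+1)+\epsilon C_0M$. Finally, $j=o(M)$ and $\mathbb EH(\pi)\le h(0,m)+4\kappa$. $\diamondsuit$

For independent summands we show that, after a cheap partition of the possible steps, differences within a part are almost periods of the sum. We use the convex envelope description of strong data processing (see [AGKN]) and the variance bound for functions of a sum from [DKS].

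**Lemma 2.4:** *Let $\mathcal A$ be any law on $\{\pm1\}^n$, let $S_j$ be a sum of $j$ independent samples, and let $m=\lceil n\sqrt L\rceil$. Put $\|v\|=TV(S_{2m},S_{2m}+v)$. For each $\beta>0$ and all large $N$, uniformly in $\mathcal A$, there is a set $\mathcal C\subset\mathrm{supp}\,\mathcal A$ with $|\mathcal C|\le\exp(k^{3/4})$ and*

$$\mathcal A\{\zeta:\ \min_{c\in\mathcal C}\|\zeta-c\|>\beta\}\le\beta .$$

**Proof:** Let $\zeta\sim\mathcal A$, let $Z$ be an independent copy of $S_m$, and put $\eta=k^{-1/2}$. Write $\mathcal A$ as a mixture of laws $\mathcal A_\omega$ so as to minimize

$$H(\zeta+Z|\omega)-\eta H(\zeta|\omega).$$

A finite minimizing mixture exists by Carathéodory's theorem. Comparison with the trivial mixture and (2.2) give

$$I(\zeta;\omega)\le\eta^{-1}I(\zeta;\zeta+Z)\le\eta^{-1}C_0M/m=O(\sqrt{kL}). \tag{2.8}$$

Splitting off a small multiple of any law $\mathcal A'\ll\mathcal A_\omega$ cannot lower the minimum. Letting the multiple tend to zero, we get

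$$KL(\mathcal A'*Z\,\|\,\mathcal A_\omega*Z)\le\eta\,KL(\mathcal A'\|\mathcal A_\omega).$$

Let $w:\mathbb Z^n\to[0,1]$, and let $\bar w(\zeta)$ be $\mathbb E_Zw(\zeta+Z)$ minus its $\mathcal A_\omega$-mean. Take for $\mathcal A'$ the law conditioned on $\pm\bar w\ge\theta$. Pinsker's inequality yields

$$\mathcal A_\omega[|\bar w|\ge\theta]\le2e^{-2\theta^2/\eta}. \tag{2.9}$$

Take independent pairs $(\omega_j,\zeta_j)$, $0\le j\le m$, and let $\Omega$ be the list of all labels $\omega_j$. The numbers $\iota_j=I(\zeta_0;\zeta_0+\dots+\zeta_j|\Omega)$ are entropy increments, so $\sum_{j\le n}\iota_j\le C_0M=O(n\ln k)$. Hence there is $m_0\in[nk^{-1/20},n]$ with

$$\iota_{m_0}\le Cn/m_0. \tag{2.10}$$

Condition on $\Omega$ and put $O=\zeta_0+\dots+\zeta_m+Z$. For a value $a$ of $\zeta_0$, let $T(a)$ be the total variation distance between the law of $O$ given $\zeta_0=a$ and the law of $O$. Let $\psi_a$ be an indicator attaining it.

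Reveal $\zeta_0$, and then $m_0$ of the other summands, with their indices, in uniformly random order. For fixed $a$, let $U_0,\dots,U_{m_0}$ be the resulting martingale for $\psi_a(O)-\mathbb E\psi_a(O)$. Given the past and the next index $j$, the increment is a function $\bar w(\zeta_j)$ as in (2.9). These functions are orthogonal projections of $\psi_a(O)$, mutually orthogonal for different $j$, so their variances sum to at most $1$. Each increment after $U_0$ therefore has conditional variance at most $2/m$. By (2.9), $\mathbb EU_0^2\le\eta$.

Let $\lambda=\sqrt{nm}/m_0$, so that $1\le\lambda\le k^{1/10}$. For $|y|\le1$ we have $e^{\lambda y}\le1+\lambda y+\lambda^2y^2+e^\lambda1_{\{|y|>1/\lambda\}}$. By (2.9) the last term has mean at most $\exp(-k^{1/4})$ for each increment. Thus

$$\ln\mathbb E\,e^{\lambda U_{m_0}}\le2\lambda^2m_0/m+1=2n/m_0+1 .$$

Now $U_{m_0}$ depends only on the revealed indices and the *sum* of the revealed vectors, and its mean given $\zeta_0=a$ is $T(a)$. Apply the variational formula for relative entropy to these data, and average over $a$ and $\Omega$. By (2.10),

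$$\mathbb E\,T(\zeta_0)\le\lambda^{-1}(\iota_{m_0}+2n/m_0+1)=O(\sqrt{n/m})=o(1).$$

So $\mathbb E\|\zeta-\zeta'\|=o(1)$ when $\zeta,\zeta'$ are conditionally independent samples with the same label.

Call a point *light* if its ball of radius $\beta/2$ has $\mathcal A$-mass below $\exp(-k^{3/4})$. The event that $\zeta$ is light and $\|\zeta-\zeta'\|\le\beta/2$ has probability at most $\exp(-k^{3/4})$ under $\mathcal A\otimes\mathcal A$. By (2.3) and (2.8), its true probability is $o(1)$. Hence the light points have mass $o(1)$. Take for $\mathcal C$ a maximal set of the other points of the support with mutual distances greater than $\beta$. $\diamondsuit$

Let $\mathcal D=\{\pm\phi_d(a)\pm\phi_d(a'):a,a'\in\{\pm1\}^k\}$. For a list $\Lambda=(\Delta_1,\dots,\Delta_r)$ from $\mathcal D$ and $s>0$, let $y_j$ be independent integers with weights proportional to $e^{-y^2/s}$. Define $\Theta$ and $q=q_s$ by

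$$\mathbb P\Big[\sum_jy_j\Delta_j=v\Big]=e^{-\Theta-q(v)},\qquad q(0)=0 .$$

For a lattice $\mathcal L$ in Euclidean space put $F(x)=\sum_{w\in\mathcal L}e^{-|w+x|^2/s}/\sum_{w\in\mathcal L}e^{-|w|^2/s}$. Poisson summation gives $F\le1$, and Regev and Stephens-Davidowitz [RS] proved that $F(x)^2F(y)^2\le F(x+y)F(x-y)$. For the lattice of integer relations among the $\Delta_j$, this says that $q\ge0$ and

$$q(u+v)+q(u-v)\le2q(u)+2q(v). \tag{2.11}$$

For positive integers $j$ and independent uniform signs $x_\mu$ we also have

$$q(jv)\le j^2q(v),\qquad \mathbb E\,q\Big(\sum_\mu x_\mu v_\mu\Big)\le\sum_\mu q(v_\mu),\qquad q_{js}\le q_s/j. \tag{2.12}$$

The first two follow from (2.11) by induction. For the third, sum $F(x+c)+F(x-c)\ge2F(c)F(x)$ over the cosets $c$ of $\mathcal L$ in a larger lattice. This shows, as in [RS], that $F$ increases with the lattice. Then compare the diagonal of $\mathcal L^j$ with $\mathcal L^j$ at the point $(x,\dots,x)$, with parameter $js$.

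**Lemma 2.5:** *For each small $\epsilon>0$ there are $s,\beta>0$ and an integer $Q$, independent of $N$, with the following property. For every $S\in\mathbb Z^n$ of finite entropy there is a list $\Lambda$ of length at most $\epsilon M$ such that $\Theta\le H(S)+\epsilon M$, and $q(Q\Delta)\le\epsilon$ for all $\Delta\in\mathcal D$ with $TV(S,S+\Delta)\le\beta$.*

**Proof:** Let $\mathcal P$ be the set of these $\Delta$, with $\beta$ chosen last, and put $K=C_0/\epsilon$. Choose $s_0$ and an integer $Y$ so that, with parameter $s_0$, the event $1\le|y|\le Y$ fails with probability at most $e^{-K}/2$.

Start from the empty list, and append elements of $\mathcal P$ as long as one of them raises $\Theta$, computed with $s_0$, by at least $K$. For lists of length at most $M$ we have $\Theta\le H(\sum y_j\Delta_j)\le C_0M$. So the process stops within $\epsilon M$ steps.

At the end, $\mathbb E\,e^{-q_{s_0}(y\Delta)}>e^{-K}$ for every $\Delta\in\mathcal P$. Hence $q_{s_0}(y\Delta)\le K+1$ for some $1\le y\le Y$. Put $Q=Y!$ and $s=js_0$, with an integer $j\ge Q^2(K+1)/\epsilon$. Then (2.12) gives $q_s(Q\Delta)\le\epsilon$.

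With parameter $s$, (2.2) gives

$$\Theta\le H\Big(S+\sum_jy_j\Delta_j\Big)\le H(S)+\sum_jI(y_j;S+y_j\Delta_j).$$

The law of $y_j$ is fixed and has finite entropy, and $TV(S,S+y\Delta_j)\le|y|\beta$. By continuity of conditional entropy, each term of the sum is at most $1$ when $\beta$ is small. $\diamondsuit$

**Lemma 2.6:** *Let $\epsilon,s,Q$ be as in Lemma 2.5. Let $B\in\{\pm1\}^{k\times M}$ have an arbitrary law, and let $x$ be uniform and independent of it. There is a discrete variable $W$, a function of $B$ and auxiliary randomness, with $H(W)\le3\epsilon kM$, that determines vectors $c_\mu$ and a list $\Lambda$ of length at most $\epsilon M$ such that*

$$q\big(Q(\phi_d(B^\mu)-c_\mu)\big)\le\epsilon\ \text{ for all }\mu,\qquad\mathbb E\,\Theta\le H(\Phi x|x)+C\sqrt\epsilon M. \tag{2.13}$$

*Here $C$ depends only on $C_0$.*

**Proof:** Let $x^\circ$ be a new uniform sign vector and $V=(x^\circ,\Phi x^\circ)$. List the vectors $x^\circ_\mu\phi_d(B^\mu)$ in uniformly random order as $\zeta_1,\dots,\zeta_M$, and apply Lemma 2.3. Flipping $x^\circ$ on the first $m$ listed indices gives a uniform vector $x'$, independent of $B$, with $\Phi x'=\Phi x^\circ-2(\zeta_1+\dots+\zeta_m)$. Therefore

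$$H(\zeta_1+\dots+\zeta_m|V)\le\ln\binom Mm+H(\Phi x|x).$$

Given $\mathcal F_u$, apply Lemma 2.4 to $\mathcal A$, and Lemma 2.5 to the sum of $2\lceil n\sqrt L\rceil$ samples, with the same $\beta\le\epsilon$. The bound on $\mathbb E\Theta$ follows from (2.6).

Let $W$ consist of $\mathcal F_u$ and, for each $\mu$, a point of $\mathcal C$ within distance $\beta$ of $x^\circ_\mu\phi_d(B^\mu)$. If there is none, record that vector itself. Let $c_\mu$ be $x_\mu^\circ$ times the recorded vector. The first part of (2.13) holds by construction. The expected number of exceptional $\mu$ is at most $u+(\epsilon+\beta)M\le3\epsilon M$. So $H(W)\le4\epsilon M(k+1)\ln2+O(Mk^{3/4})\le3\epsilon kM$. $\diamondsuit$

**Lemma 2.7:** *Suppose that $M/M_p(N)$ stays in a compact subset of $(0,1)$, and let $\theta>0$. With probability $1-O(e^{-\sqrt M})$, at most $e^{\theta MN}$ matrices have the same couplings as $\xi$.*

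**Proof:** By (2.1), the entropies $H(\Phi x|J^{(k)})$ sum over $k<N$ to $H(J)\le MN\ln2$. The numbers $f$ sum to $(1+o(1))M_pN\ln2$. So for a small fixed $\delta>0$ there is $k\in[\delta N,(1-\delta)N]$ with

$$H(\Phi x|J^{(k)})\le(1-\delta)f. \tag{2.14}$$

Fix a small $\alpha$, and then $\epsilon$ small in terms of $\alpha$ and $c(\alpha)$. The constants $C$ below depend on neither.

Consider discrete variables $W$ that determine $J^{(k)}$ and for which $(W,B)$ is independent of the remaining rows. Let $v_j$ be the infimum of $H(\Phi x|x,W)$ subject to $H(W|J^{(k)})\le3j\epsilon kM$. For some $j\le\epsilon^{-1/2}$ we have $v_j-v_{j+1}\le C_0\sqrt\epsilon M$. Take $W_0$ within $1$ of attaining $v_j$. Apply Lemma 2.6 to the law of $B$ given $W_0$, and adjoin the result to $W_0$. We obtain $W$ satisfying the first part of (2.13) and

$$H(W|J^{(k)})\le C\sqrt\epsilon kM,\qquad\mathbb E\,\Theta\le H(\Phi x|x,W)+C\sqrt\epsilon M. \tag{2.15}$$

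Put $G=\{v:q(v)\le\sqrt\epsilon M\}$, so that $\ln|G|\le\Theta+\sqrt\epsilon M$. There are at most $e^{2\epsilon kM}$ possible lists $\Lambda$. Hence, with probability $1-o(1)$, the matrix $B$ satisfies (2.5) for all the corresponding sets $G$ at once.

Condition on $W=w$, which we indicate by a subscript. Put $a_w=H_w(\Phi x|x)$ and $R=Q\sum_\mu x_\mu(\phi_d(B^\mu)-c_\mu)$. By (2.12), $\mathbb E_wq(R)\le\epsilon M$, so $R\in G$ with probability at least $1-\sqrt\epsilon$. Thus

$$a_w\le\ln|G|+C\sqrt\epsilon M\le\Theta+C'\sqrt\epsilon M. \tag{2.16}$$

With (2.15), this gives $\mathbb E|\Theta-a_W|\le C\sqrt\epsilon M$. For $\Gamma$ uniform on $G$, (2.11) gives

$$H_w(Q\Phi x+\Gamma|x)\le H_w(R+\Gamma)\le\Theta+\mathbb E_wq(R+\Gamma)\le\Theta+4\sqrt\epsilon M. \tag{2.17}$$

By data processing,

$$I_w(x;\Phi x)\ge H_w(Q\Phi x+\Gamma|B)-H_w(Q\Phi x+\Gamma|x).$$

Inserting (2.5), (2.16) and (2.17), we arrive at

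$$I_w(x;\Phi x)\ge\min(M\ln2,\ f-a_w)-e_w,\qquad e_w\ge0,\quad\mathbb E\,e_W\le2\alpha M. \tag{2.18}$$

This is the announced alternative: for every $w$, either $H_w(\Phi x)\ge f-e_w$ or $H_w(x|\Phi x)\le e_w$.

By (2.14), $H_w(\Phi x)\le(1-\delta/2)f$ with probability at least $\delta/2$. For small $\alpha$ it follows that $H_w(x|\Phi x)\le\sqrt\alpha M$ with probability at least $\delta/4$. For such $w$, the last $N-k$ rows have entropy at most $\sqrt\alpha MN$ given $J$. Apply Markov's inequality to the conditional information of these rows, and to that of $W$ given $J^{(k)}$. With probability at least $\delta/16$, the last $N-k$ rows lie in a list that depends only on $J$ and has size at most $e^{3\sqrt\alpha MN}$.

The columns are independent. By the bounded differences inequality, with probability at least $1-e^{-\sqrt M}$ one can move $\xi$ into this event by changing at most $M^{4/5}$ columns. Guessing their positions and their old and new values enlarges the list by a factor $e^{o(MN)}$. By symmetry the same holds for any $N-k$ rows, and $\lceil1/\delta\rceil$ such sets cover all rows. For small $\alpha$, the matrix $\xi$ thus lies in a list of size $e^{\theta MN/2}$ with probability $1-O(e^{-\sqrt M})$. Given $J$, it is uniform among the matrices with these couplings, and the lemma follows. $\diamondsuit$

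The last lemma serves to pass from a short list to uniqueness. Write $d_H$ for Hamming distance. A *signed selection* is a map of the form $(\Pi x)_\nu=\pm x_{\pi(\nu)}$, where $\pi$ need not be injective.

**Lemma 2.8:** *Let $x,x'\in\{\pm1\}^M$ be random vectors that determine each other, with $H(x)\ge M\ln2-a$ and $\mathbb E\,d_H(x,x')=w$. Suppose that under every coupling of two copies $(x,x')$, $(y,y')$, both $H(x'-y'|x-y)$ and $H(x'+y'|x+y)$ are at most $\kappa$. Then for each $\theta>0$ there is a signed selection $\Pi$ with*

$$\mathbb E\,d_H(x',\Pi x)\le\theta w+C_\theta(a+\kappa).$$

**Proof:** Fix $b\in(0,1)$. Call a quantity *small* if it is at most $\epsilon_bw+C_b(a+\kappa)$, where $\epsilon_b\to0$ as $b\to1$. If $t$ is small, so is $\sqrt{wt}$.

Let $m_\nu=\mathbb E[x_\nu|x_1,\dots,x_{\nu-1}]$. By Pinsker's inequality, $\sum\mathbb Em_\nu^2\le2a$. Couple $x$ with a vector $u$ by giving $(x_\nu,u_\nu)$ the conditional law

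$$\tfrac14\big(1+m_\nu x_\nu+b(1-|m_\nu|)x_\nu u_\nu\big).$$

Then $u$ is uniform. Bounding each step by its $\chi^2$ distance, we see that the pair has relative entropy at most $a'=8a/(1-b)$ with respect to a $b$-correlated uniform pair. Moreover,

$$\sum_{\nu\in S}\mathbb P[x_\nu\ne u_\nu]\ \text{ is small whenever }|S|\le12w. \tag{2.19}$$

Take $\lambda$-correlated uniform vectors $u,\tilde u$, and draw $x,y$ independently from the law of $x$ given these. The pair $(x,y)$ has relative entropy at most $2a'$ with respect to a $\lambda b^2$-correlated uniform pair. Under the latter law, $x$ given $x-y$ is uniform on the coordinates where $x$ and $y$ agree. Hence

$$(M-\mathbb Ed_H(x,y))\ln2-2a'\le H(x|x-y)\le H(x'|x'-y')+\kappa\le(M-\mathbb Ed_H(x',y'))\ln2+\kappa .$$

Sums give the opposite comparison of the distances. So $|\mathbb E[x\cdot y-x'\cdot y']|$ is small.

Put $v(x)=(x-x')/2$, so that $v(x)\cdot x=|v(x)|^2=d_H(x,x')$. Hoeffding's lemma and the variational formula, applied given $x$, yield $|\mathbb E\,v(x)\cdot y-\lambda b^2w|\le2\sqrt{a'w}$. Expanding $x'\cdot y'$, we obtain

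$$\Big|\sum_j\lambda^jW_j-\lambda b^2w\Big|=\big|\mathbb E\,v(x)\cdot v(y)-\lambda b^2w\big|\le e$$

with $e$ small, where $W_j$ is the Fourier weight of $\mathbb E[v|u]$ in degree $j$. The cases $\lambda=0,\frac12,1$ give $W_1\ge b^2w-9e$. Let $\ell(u)$ be the part of degree one. Then $\mathbb E|v-\ell|^2=w-W_1$ is small.

Let $w_\nu=\mathbb P[v_\nu\ne0]$. Hölder's inequality and $\mathbb E\ell_\nu^4\le3(\mathbb E\ell_\nu^2)^2$ give $\mathbb E\ell_\nu^2\le\sqrt3\,w_\nu^{3/2}$. If $w_\nu\le1/12$, it follows that $w_\nu\le2\,\mathbb E(v_\nu-\ell_\nu)^2$. On these coordinates let $\Pi$ be the identity. Their total error is small.

The remaining set $S$ has at most $12w$ elements. By (2.19), the numbers $t_\nu=\mathbb E(x'_\nu-u_\nu+2\ell_\nu)^2$ have a small sum over $S$. The theorem of Friedgut, Kalai and Naor [FKN] says that a Boolean function within squared $L^2$ distance $t$ of a homogeneous linear form differs from some $\pm u_\mu$ with probability at most $Ct$. Applied to the sign of $u_\nu-2\ell_\nu$, it gives an index $\pi(\nu)$ and a sign with $\mathbb P[x'_\nu\ne\pm u_{\pi(\nu)}]\le Ct_\nu$. Then

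$$|S|\ln2-a\le H(x'_S)\le|\pi(S)|\ln2+C\sum_{\nu\in S}\sqrt{t_\nu},$$

so $|S|-|\pi(S)|$ is small. After discarding that many indices, $\pi$ is injective, and (2.19) lets us replace $u_{\pi(\nu)}$ by $x_{\pi(\nu)}$. The total error is small. Choose $b$ close to $1$. $\diamondsuit$

**Proof of Theorem 1:** We start with (i). If the couplings of a subfamily do not determine it, neither do those of the whole family. So we may take $\gamma<1$ and $M=\lfloor(1-\gamma)M_p\rfloor$. Fix a small $\tau>0$ such that $k=\lceil(1-\tau)N\rceil$ satisfies $M\le(1-\gamma/2)M_p(k)$. For a set $R$ of rows, let $\Phi_R$ have columns $\phi_d(\xi^\mu|_R)$. Call a vector *ternary* if its entries lie in $\{0,\pm1\}$.

*Step 1: typical matrices.* There is $r_0>0$ such that each of the following fails with probability smaller than any power of $1/N$. All are invariant under signed permutations of the columns.

(A) For every $R$ with $|R|\ge(1-3\tau)N$, the map $\Phi_R$ is injective on $\{\pm1\}^M$.

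(B) For a given $r\in[L^{-4d},r_0]$ and $\ell=\lceil r^{1/(2d)}N\rceil\le k$, the kernel of $\Phi_{[\ell]}$ contains no nonzero $z\in\{0,\pm1,\pm2\}^M$ with support at most $rM$. The matrix with columns $\phi_p(\xi^\mu|_{[\ell]})$ is injective on $\{\pm1\}^M$.

(C) Each fibre of $\Phi_{[k]}$ contains at most $3^9$ ternary vectors.

(D) Any two columns have distance between $N/3$ and $2N/3$.

Property (D) is Hoeffding's inequality. For the others, consider $\ell\ge N/L^2$ rows, an order $j\in\{d,p\}$, and a vector $z$ as in (B) with support of size $s$. Disjoint sets of $j$ rows give independent equations, so $z$ is in the kernel with probability at most $2^{-\lfloor\ell/j\rfloor}$. This suffices for a union bound over $s\le N^{1/3}$. For $N^{1/3}<s\le\ell^{j-1/2}$, Lemma 2.1(a) on $\lfloor s^{1/(j-1/2)}\rfloor$ rows also gives the bound $\exp(-s^{1+1/(2j)})$. Using the geometric mean of the two bounds, we exclude all supports up to $\ell^{j-1/2}$ with failure probability at most $2^{-\ell/(3j)}$. For $j=p$ this covers every $z$.

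For $j=d$ and larger $s$, Lemma 2.1(a) gives $s^{-(1-\delta)\binom\ell d/2}$. In (B) this is at most $e^{-c\sqrt rM}$, against $(4e/r)^{rM}$ vectors, which proves (B) for small $r_0$. For at least $(1-3\tau)N$ rows and $s>r_0M$, the bound is at most $2^{-0.9pM}$ when $\tau$ and $\delta$ are small. This beats $3^M$, and a union bound over $R$ gives (A) for small $\tau$. If $p\ge3$ it also beats $5^M$, which gives (C).

For (C) with $p=2$, note that a subspace of dimension $s$ contains at most $2^s$ sign vectors. So any $N/L^2$ columns of $\Phi_{[k]}$ are linearly independent, except with exponentially small probability. A fibre with more than $3^9$ ternary vectors contains $11$ affinely independent ones. Their $10\times M$ matrix of differences must then have $\lfloor N/(10L^2)\rfloor$ disjoint nonsingular $10\times10$ submatrices. For a fixed such matrix, Fourier inversion and Hölder's inequality, as in [Ha], show that it annihilates a random sign vector with probability $O((N/L^2)^{-5})$. We conclude from $3^{11M}\le e^{4.4NL}$ and $k\ge0.9N$.

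*Step 2: two solutions.* Let $\xi,\xi'$ be independent samples given $J$. Each is uniform. We show that they are equivalent with probability tending to one.

Among the signed column permutations of $\xi'$, choose at random one that is closest to $\xi$. Call it $\eta$, and put $D=d_H(\xi,\eta)$. Let $\chi_\mu$ be the $p$-th power of the sign used in column $\mu$. Then $J=\sum_\mu\chi_\mu\phi_p(\eta^\mu)$, and so

$$\Phi_R(\xi)\,\xi_i=\Phi_R(\eta)\,(\chi_\mu\eta_i^\mu)_\mu\qquad\text{for }i\notin R. \tag{2.20}$$

Suppose that $D<\tau N$ and (A) holds. Take $R$ among the rows on which $\xi$ and $\eta$ agree. Using one further such row as $i$ gives $\chi\equiv1$. Using the other rows then gives $\eta=\xi$. So $\xi$ and $\xi'$ are equivalent.

There are at most $MN=o(N^{p+1})$ other values of $D$. It suffices to show that none has probability $N^{-p-1}$ or more. Suppose that one does, and condition on it from now on. The rows remain exchangeable, and $H(\xi)\ge MN\ln2-O(L)$. Step 1 still applies to both matrices, and Lemma 2.7 to their first $k$ rows. The exceptional events contribute $o(1)$ to all expectations and entropies below. Put $w=D/N\ge\tau$.

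*Step 3: the second solution has a short description.* Let $U=(\eta_1,\dots,\eta_k,\chi)$. We claim that for every $\epsilon>0$ and large $N$,

$$H(U|\xi_1,\dots,\xi_k)\le\epsilon D. \tag{2.21}$$

Fix a small $r_1>0$. If $w\ge r_1M$, this follows from Lemma 2.7, since a signed permutation costs only $O(ML)$.

Otherwise let $r=\max(w/(\tau M),L^{-4d})$, and let $\ell$ be as in (B). Describe the first $\ell$ rows of $\eta$. This costs at most $\ell w\ln(eM/w)$, which is at most $\epsilon D/2$ for small $r_1$. By (B), these rows determine $\chi$. Next describe the set of rows with $d_H(\xi_i,\eta_i)>rM/2$. It has at most $2D/(rM)\le2\tau N$ elements and costs $o(D)$. Every other row among the first $k$ is determined by (2.20) and (B). At least $(1-3\tau)N$ rows are now known, and (A) determines the rest. This proves (2.21).

*Step 4: a better alignment.* Condition on $\mathcal U=(\xi_1,\dots,\xi_k,U)$, and apply Lemma 2.8 to $x=\xi_{k+1}$ and $x'=\eta_{k+1}$. These determine each other by (2.20) and (A). By (2.21) and exchangeability of the last rows, the entropy deficit satisfies

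$$\mathbb E\,a\le\frac{\epsilon D+O(L)}{N-k}\le\frac{3\epsilon w}{\tau}.$$

By (2.20) and (C), the vector $x\pm y$ leaves at most $3^9$ possibilities for $x'\pm y'$. By (B) with $r=r_0$, at most one of them is compatible with $d_H(x,x'),d_H(y,y')\le r_0M/4$. Markov's inequality therefore allows $\mathbb E\kappa\le C\sqrt{w/M}=o(w)$.

Choosing $\theta$ and then $\epsilon$ small, we get a $\mathcal U$-measurable signed selection with $\mathbb E\,d_H(x',\Pi x)\le w/100$. It works equally for each row of $T=\{k+1,\dots,N\}$. Hence

$$\mathbb E\sum_\nu\min_{\mu,\pm}d_H(\eta^\nu|_T,\pm\xi^\mu|_T)\le|T|w/100. \tag{2.22}$$

Let $d_\nu$ be the same minimum taken with all $N$ rows. By (D), the columns with $d_\nu<N/6$ have distinct nearest indices $\mu$. Extending this matching to a permutation gives $D\le6\sum_\nu d_\nu$.

By exchangeability we may regard $T$ as a uniformly random set. For each $\nu$, every candidate $\pm\xi^\mu$ except possibly the nearest has distance at least $N/6$. Candidates at such a distance have distance at least $|T|/12$ on $T$, except with exponentially small probability. If $X\le|T|$ is the distance on $T$ to the nearest candidate, the $\nu$-th term of (2.22) is thus at least $\min(X,|T|/12)\ge X/12$. So the left side of (2.22) is at least

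$$\frac{|T|}{12N}\,\mathbb E\sum_\nu d_\nu-o(1)\ge\frac{|T|w}{72}-o(1).$$

This is a contradiction. Hence $\xi$ and $\xi'$ are equivalent with probability tending to one.

Equivalence classes are multisets of $M$ elements from a set of size at least $2^{N-1}$. All but a fraction $o(1)$ of the classes, and of the matrices, have no repeated element. Call these classes *regular*. They all have the same size. If two regular classes share their couplings, then $\xi$ and $\xi'$ are inequivalent with probability at least $1/2$ given these couplings. So this concerns only a fraction $o(1)$ of the regular classes. Among the others, each irregular class shares its couplings with at most one. This proves (i).

We turn to (ii). Let $M_+=\lceil(1+\gamma)M_p\rceil$. At $M=M_+$, all couplings are at most $L\sqrt M$ in absolute value with probability tending to one. This leaves $2^{(1+o(1))NM_p}$ values of $J$. A value that determines the patterns accounts for at most $2^MM!=e^{o(MN)}$ matrices. So the probability in (1.3) tends to zero, and by monotonicity it does so for all larger $M$.

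Write $H_M$ for $H(J)$. By (2.2), $I(\xi^1;J)=H_M-H_{M-1}$ is nonincreasing in $M$. For $M_-=\lfloor(1-\epsilon)M_p\rfloor$, part (i) gives $H_{M_-}\ge(1-\epsilon-o(1))NM_p\ln2$. Bounding each coupling separately gives $H_{M_+}\le(1+o(1))NM_p\ln2$. So for $M\ge M_+$,

$$I(\xi^1;J)\le\frac{H_{M_+}-H_{M_-}}{M_+-M_-}\le\Big(\frac\epsilon\gamma+o(1)\Big)N .$$

Since $\epsilon$ is arbitrary, (1.4) follows. $\diamondsuit$

**Proof of Theorem 2:** For (i), find $M$ patterns with couplings $J$. Among them and their negatives, return the one with the largest overlap with $\sigma$. By Theorem 1(i), the candidates are the vectors $\pm\xi^\mu$ with probability tending to one. The other patterns are independent of $\sigma$, so their overlaps are all $O(\sqrt{NL})$ with probability tending to one, while $\xi^1\cdot\sigma\ge\rho N$.

For (ii), $\sigma$ and $J$ are independent given $\xi^1$. Hence $I(\xi^1;J|\sigma)\le I(\xi^1;J)=o(N)$. This quantity is the relative entropy of the true law with respect to the law under which $\xi^1$ and $J$ are independent given $\sigma$. Under the latter, $F\cdot\xi^1$ has conditional mean at most $\rho N+2$ given $(F,\sigma)$. By Hoeffding's inequality for sampling without replacement, the event in (1.6) then has probability at most $e^{-c\epsilon^2N}$. Now (2.3) gives (1.6). $\diamondsuit$
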